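\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\E}{\mathrm E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\ii}{\mathrm i}

\title{A normal mixture with random mean and variance,\\ observed at least twice\\[1ex]
\large The unrestricted maximum likelihood estimator is accurate\\ at every location and scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ units has an unknown normal mean and variance of its own and is measured $k\ge2$ times. We study the generalized maximum likelihood estimator of the joint distribution of the means and variances, with no restriction on the estimator and no assumption on the truth. We prove that the square root of the fitted density has error $n^{-1/2}$, up to logarithms, in a weighted supremum norm that is invariant under changes of location and scale. The constants depend only on $k$. This determines the Hellinger risk of the estimator, up to logarithms, for every mixing distribution. It also gives a uniform deconvolution rate and a bound on the empirical Bayes error of each unit. The estimator nevertheless always overfits: up to logarithms, its expected number of support points is at least $n^{1/k}$, and its squared Hellinger risk is at least $n^{-1+1/k}$.
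\end{abstract}

\noindent\textbf{Keywords:} Empirical Bayes, GMLE, Neyman--Scott problem, location--scale mixture.

\section{Introduction}

\citet{NS48} considered small groups of normal measurements, each group with its own mean, and found that the maximum likelihood estimator of the common variance is inconsistent. The remedy of \citet{KW56} was to regard the incidental parameters as a sample from an unknown distribution, and to maximize the likelihood over that distribution as well. The result is the generalized maximum likelihood estimator (GMLE).

\citet{Ritov} asked what happens when both the mean and the variance are incidental and nothing keeps the variance away from zero. With one measurement per unit the GMLE is inconsistent, because it can explain an observation by a component of variance zero. He remarked that a second measurement bounds the likelihood and restores consistency. He also stressed that the GMLE has three tasks, in which it need not do equally well: estimating the distribution of the observations, estimating the mixing distribution, and estimating the Bayes rule.

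In this paper we ask how well it does in these tasks with $k\ge2$ measurements per unit. The tendency to fit single units has not disappeared, since a unit whose measurements happen to be close still attracts a narrow component. The family of densities is not totally bounded in Hellinger distance, even when the means and variances are bounded above, so the usual entropy argument gives no uniform rate. The question is whether overfitting at small scales spoils the fit elsewhere.

We show that it does not. Let $f$ and $\hat f$ be the true and the fitted densities on $\R^k$, and let $r(y)$ be the standard deviation of the coordinates of $y$. Theorem~\ref{th:local} states that for \emph{every} mixing distribution, with probability at least $1-n^{-4}$,
\[
 \sup_{y:\,r(y)>0}\; r(y)^{k/2}\,\Bigl|\sqrt{\hat f(y)}-\sqrt{f(y)}\Bigr|
 \le \frac{C(\log n)^{\kappa}}{\sqrt n},
\]
where $C$ and $\kappa$ depend only on $k$. There is no condition on supports, on moments, or on the smallest variance. The means and variances may also be arbitrary constants. Theorem~\ref{th:three} gives the consequences for the three tasks. In particular, it identifies the Hellinger risk of the GMLE at each mixing distribution, up to logarithms.

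The rates known to us for this model require a restricted estimator. The joint GMLE was used for income data by \citet{GK17}. \citet{Ho} proved a nearly parametric regret bound for $k>5$, assuming exponential-type tails and a positive lower bound on the variance that is also imposed on the estimator. \citet{SLN} proved consistency in more general panel models, with variances in a compact set. For scale mixtures with a common mean, the bounds of \citet{HSS} depend on the logarithm of the permitted range of scales. With known variance, the GMLE is nearly parametric under tail conditions \citep{JZ09,SG20}, and for subgaussian mixing distributions on the line it has $O(\log n)$ support points \citep{PW20}. Theorem~\ref{th:three} shows that in our model the unrestricted GMLE has neither of these two properties, whatever the mixing distribution.

The closest work in spirit is \citet{Local}. It asks whether the GMLE can be accurate locally with no assumption on the mixing distribution, and gives such a guarantee for the Hellinger loss on a bounded interval. The difficulty particular to our model is that its parameter space is a hyperbolic plane. The number of distinguishable components grows exponentially with the distance from a given point. A weight that localizes the likelihood equations must therefore decay exponentially, and cannot be treated as nearly constant. We use the Poisson kernel of the half plane as the weight. Division by this kernel acts on the mixture density through a half derivative and a half integral in the sample variance. Both operators have nonnegative quadratic forms for $k\ge2$, whatever the fitted density is.

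\section{On the geometry of the normal mixture model}

We observe $Y_{ij}=X_i+S_i\varepsilon_{ij}$, $i=1,\dots,n$, $j=1,\dots,k$, where $k\ge2$ is fixed. The $\varepsilon_{ij}$ are i.i.d.\ standard normal and independent of the pairs $(X_i,S_i)\in\HH=\R\times(0,\infty)$. The pairs are independent, but need not be identically distributed. For $S_i=0$ see Remark~\ref{rem:zero}.

We use the parameter $\theta=(x,\sigma)$, with $\sigma=s\sqrt{2/k}$, and let $\Pi$ be the average of the distributions of $\theta_1,\dots,\theta_n$. The sufficient statistic of unit $i$ is $U_i=(Z_i,R_i^2)$, where
\[
 Z_i=\frac1k\sum_jY_{ij},\qquad R_i^2=\frac1k\sum_j(Y_{ij}-Z_i)^2 .
\]
We write $u=(z,q)\in\HH$ for its value, and always $r=\sqrt q$. Its density is
\[
 p_\theta(u)=\sigma^{-k}e^{-t},\qquad t=\xi_1^2+\xi_2^2,\qquad
 \xi_1=\frac{z-x}\sigma,\quad \xi_2=\frac r\sigma,
\]
with respect to $dm=c_k\,r^{k-2}\,dr\,dz$, where $c_k$ is a normalizing constant. Up to a constant factor, $p_\theta$ is also the Lebesgue density of $(Y_{i1},\dots,Y_{ik})$. Let $f=\int p_\theta\,d\Pi$ and $dP=f\,dm$. Let $\Pn$ be the empirical distribution of the $U_i$, so that $\E\,\Pn=P$.

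Throughout, $\ell=\log n$, and $n$ exceeds a constant that depends only on $k$. The positive constants $c,C,\kappa$ depend only on $k$ and may change from line to line. We write
\[
 a\lesssim b\quad\text{for}\quad a\le C\ell^\kappa b .
\]

A GMLE $\hat\Pi$ maximizes $\Pn\log\int p_\theta\,d\Lambda(\theta)$ over all distributions $\Lambda$ on $\HH$. It exists, since each $p_\theta(U_i)$ is continuous in $\theta$ and tends to zero outside compact subsets of $\HH$ \citep{Lindsay}. We take any measurable choice, and put $\hat f=\int p_\theta\,d\hat\Pi$. Differentiating the likelihood in the direction of a point mass gives
\begin{equation}\label{kkt}
 \Pn(p_\theta/\hat f)\le1\quad\text{for all }\theta,\qquad
 \text{with equality $\hat\Pi$-almost everywhere.}
\end{equation}
As in \citet{JZ09}, this bounds the fitted density from below at the data. Taking $\theta=(Z_i,R_i)$,
\begin{equation}\label{floor}
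 \hat f(U_i)\ge\eta(U_i),\qquad\text{where}\quad \eta(u)=\frac1{e\,n\,r^k}.
\end{equation}
We shall use a smooth version of $\max(\hat f,\eta)$,
\[
 \bar f=\hat f+\tfrac13\,\eta\,(1-\hat f/\eta)_+^3 .
\]
The right hand side is a $C^2$ function of $(\hat f,\eta)$, homogeneous of degree one and nondecreasing in both arguments. Hence
\begin{equation}\label{barf}
 \max(\hat f,\eta/3)\le\bar f\le\hat f+\eta/3,\qquad
 \bar f(U_i)=\hat f(U_i),\qquad
 \bar f\text{ is nonincreasing in }q .
\end{equation}

The derivatives $D_1=r\,\partial_z$ and $D_2=q\,\partial_q$ are invariant under changes of location and scale. We write $D^\alpha$ for a product of $|\alpha|$ of them in any order, and
\[
 [\phi]=|\phi|+|D_1\phi|+|D_2\phi|+|D_1D_2\phi| .
\]
With $q_i=e^{i/\ell}$, partition $\HH$ into the \emph{cells}
\[
 B=\{u:\ q_i\le q<q_{i+1},\ \ j\le \ell z/\sqrt{q_i}<j+1\},\qquad i,j\in\mathbb Z .
\]
For $u\in B$, the measure $m(B)$ is within a constant factor of $\ell^{-2}r^k$. A \emph{rectangle} is a product of two intervals. Let $\cE$ be the event that
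\begin{equation}\label{event}
 |\Pn(B')-P(B')|\le C_0\Bigl(\sqrt{\ell P(B')/n}+\ell/n\Bigr)
 \quad\text{for all rectangles }B',
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\begin{lem}\label{lem:cells}\leavevmode
\begin{enumerate}
\item If $|\alpha|=j$, then (with $0^0=1$)
\begin{equation}\label{kernel}
 |D^\alpha p_\theta|\le(2j+2t)^jp_\theta\le(4j)^j\sigma^{-k}e^{-t/2}.
\end{equation}
If $\phi$ is one of $\eta$, $f+\eta$, $\hat f+\eta$ and $\bar f$, then $|D^\alpha\phi|\le C\ell^{j}\phi$ for $j\le2$. In particular, each of these functions varies by at most a constant factor on a cell.
\item For a cell $B$, a $C^2$ function $\phi$ and a finite signed measure $\rho$,
\begin{equation}\label{koksma}
 \Bigl|\int_B\phi\,d\rho\Bigr|\le
 C\sup_{B'\subseteq B}|\rho(B')|\;\frac1{m(B)}\int_B[\phi]\,dm,
\end{equation}
where the supremum is over rectangles.
\item The event $\cE$ has probability at least $1-n^{-4}$. On $\cE$, we have $f\lesssim\bar f$ everywhere, and for all cells $B$ and $C^2$ functions $\phi$,
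\begin{equation}\label{noise}
 \Bigl|\int_B\phi\,d(\Pn-P)\Bigr|\lesssim\int_B[\phi]\sqrt{\eta\bar f}\,dm .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We have $D_1=\xi_2\partial_{\xi_1}$ and $D_2=\frac12\xi_2\partial_{\xi_2}$. Applied to $e^{-t}$ times a monomial of degree $d$ in $(\xi_1,\xi_2)$, each gives at most two terms of the same form. One has degree $d$ and a coefficient of size at most $d$. The other has degree $d+2$ and a coefficient of size at most $2$. A monomial of degree $d$ is bounded by $t^{d/2}$, so the first inequality in \eqref{kernel} follows. The second follows from $1+t/j\le2e^{t/(2j)}$.

Integrate \eqref{kernel} over $\theta$, separately on $t\le2\ell$ and on $t>2\ell$. On the second set use
\begin{equation}\label{tail}
 r^kp_\theta\le t^{k/2}e^{-t}.
\end{equation}
This gives $|D^\alpha f|\le C\ell^j(f+\eta)$ for $j\le2$, and the same for $\hat f$. The bound for $\eta$ is immediate. The bound for $\bar f$ follows by the chain rule: as a function of $(\hat f,\eta)$, it has bounded first derivatives, and second derivatives bounded by $C/(\hat f+\eta)$.

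The second part is an inequality of Koksma--Hlawka type. In the coordinates $(\ell z/\sqrt{q_i},\ \ell\log q)$ the cell is a unit square. Apply in each coordinate the identity
\[
 \phi(y)=\int_0^1\bigl\{\phi(y')+\phi'(y')\,(y'-1_{\{y<y'\}})\bigr\}\,dy',
\]
and integrate with respect to $\rho$.

We turn to the third part. Consider the at most $(n+1)^4$ rectangles whose end points are $j/n$-quantiles of the two continuous marginals of $P$. Bernstein's inequality and a union bound give \eqref{event} for all of them. Any rectangle lies between two of these, the smaller possibly empty, whose probabilities differ by at most $4/n$. This proves the bound on the probability of $\cE$.

Let $u\in B$ and take $\theta=(z,r)$ in \eqref{kkt}. On $B$ we have $p_\theta\ge cr^{-k}$ and $\hat f\le C\bar f(u)$, so $\Pn(B)\le Cr^k\bar f(u)$. Since $r^k\bar f\ge c/n$, on $\cE$,
\[
 P(B)\le2\Pn(B)+C\ell/n\lesssim r^k\bar f(u).
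\]
As $f+\eta$ is constant on $B$ up to a bounded factor, $f(u)\lesssim\bar f(u)$. Also, by \eqref{event}, $|\Pn(B')-P(B')|\lesssim r^k(\eta\bar f)^{1/2}(u)$ for all rectangles $B'\subseteq B$. Now \eqref{koksma} gives \eqref{noise}.
\end{proof}

The analysis takes place in a Hilbert space that depends on the fit. We also need a cruder norm that does not. Let
\[
 \langle\phi,\phi'\rangle=\int\frac{\phi\,\phi'}{r\bar f}\,dm,\qquad
 \|\phi\|^2=\langle\phi,\phi\rangle,\qquad
 |\phi|_*^2=\int\phi^2r^{k-1}\,dm .
\]
By \eqref{barf}, $\|\phi\|\le3\sqrt n\,|\phi|_*$. Define
\[
 T_a\phi(z,q)=\phi(z,aq),\qquad
 A\phi=\frac1{2\sqrt\pi}\int_1^\infty\frac{\phi-T_a\phi}{(a-1)^{3/2}}\,da .
\]
The operator $A$ is $r$ times Marchaud's half derivative in $q$. Since $T_ap_\theta=e^{-(a-1)q/\sigma^2}p_\theta$,
\begin{equation}\label{Ap}
 Ap_\theta=\frac r\sigma\,p_\theta .
\end{equation}
Identities of this kind were used to express moments by \citet{CB86} and \citet{Ho}. What we need is the positivity of $A$, which is the last inequality of the next lemma. The first part of the lemma adapts a recursion of \citet{JZ09}.

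\begin{lem}\label{lem:norms}
Let $\phi$ be a smooth function on $\HH$.
\begin{enumerate}
\item Let $w>0$ be smooth, with $|D_1w|+|D_2w|\le Cw$. Suppose that $|wD^\alpha\phi|_*\le(C(|\alpha|+1))^{|\alpha|+1}$ for all $\alpha$. Then
\[
 \|wD^\alpha\phi\|\lesssim\|w\phi\|+1/n,\qquad |\alpha|\le4 .
\]
\item Suppose that $|\phi|_*+|D_2\phi|_*\le C$. Then
\begin{align}
 \|A\phi\|&\le C\|D_2\phi\|,\label{Abound}\\
 \|\phi\|&\le3\ell\,\|D_2\phi\|+C/n,\label{hardy}\\
 \|\phi\|^2&\le C\ell^2\langle\phi,A\phi\rangle+C/n^2 .\label{positive}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
Let $D$ be $D_1$ or $D_2$, and let $b_j=\|wD^j\phi\|<\infty$. The flow of $D$ preserves $dz\,dq/q$. With respect to this measure, $w^2(r\bar f)^{-1}dm$ has a density $W$ with $|DW|\le C\ell W$. Along almost every flow line, $W\,D^{j-1}\phi\,D^j\phi$ and its derivative are integrable, so the derivative has integral zero. By the Cauchy--Schwarz inequality,
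\[
 b_j^2\le b_{j-1}(b_{j+1}+C\ell\,b_j),\qquad j\ge1 .
\]
Let $J=\lceil\ell\rceil$, and suppose that $b_1>C_1\ell^2b_0$, where $C_1$ is a large constant. The display gives $b_{j+1}/b_j\ge b_j/b_{j-1}-C\ell$, and by induction $b_{j+1}/b_j\ge C_1\ell^2/2$ for $j\le J$. Hence
\[
 b_1\le(C_1\ell^2/2)^{-J}\,b_{J+1}
 \le(C_1\ell^2/2)^{-J}\,3\sqrt n\,(C(J+2))^{J+2}\le1/n .
\]
In every case, then, $b_1\le C_1\ell^2b_0+1/n$. The function $D\phi$ satisfies the hypothesis with a larger $C$, and iteration proves the first part.

For the second part, note that
\[
 \|\phi\|^2=\frac{c_k}2\int\phi^2\;\frac{q^{(k-2)/2}}{\bar f}\;\frac{dq}q\,dz .
\]
Since $k\ge2$, the weight $q^{(k-2)/2}/\bar f$ is nondecreasing in $q$. Therefore
\begin{equation}\label{contr}
 \|T_a\phi\|\le\|\phi\|\quad\text{for every $\phi$ and every }a\ge1 .
\end{equation}
From $\phi-T_a\phi=-\int_1^aT_{a'}D_2\phi\,da'/a'$ we get $\|\phi-T_a\phi\|\le(\log a)\|D_2\phi\|$, which gives \eqref{Abound}. Next, $|T_a\phi|_*=a^{-(k-1)/2}|\phi|_*$, so $\|T_a\phi\|\le C/n$ for $a\ge n^3$. Taking $a=n^3$ gives \eqref{hardy}.

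Finally, \eqref{contr} implies
\[
 2\langle\phi,\phi-T_a\phi\rangle\ge\|\phi-T_a\phi\|^2,\qquad a\ge1 .
\]
For $3\le a\le4$ and $J'=\lceil3\ell\rceil$, telescoping over the powers of $T_a$ gives
\[
 \|\phi\|\le J'\|\phi-T_a\phi\|+\|T_a^{J'}\phi\|\le J'\|\phi-T_a\phi\|+C/n .
\]
Keeping only the range $3\le a\le4$ in the integral that defines $\langle\phi,A\phi\rangle$, we obtain \eqref{positive}.
\end{proof}

\section{The generalized maximum likelihood estimator}

Take a region of the sample space whose extent in $z$ and in $r$ is of order $r$. A single observation in it contributes an amount of order $\eta$ to a histogram. The standard error of the histogram is of order $\sqrt{\eta f}$. The following theorem says that the GMLE has this accuracy, up to logarithms, at all points simultaneously and with no bias term.

\begin{thm}\label{th:local}
Let $k\ge2$ and let $\Pi$ be arbitrary. On $\cE$, and hence with probability at least $1-n^{-4}$, every GMLE satisfies:
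\begin{enumerate}
\item $[\hat f-f]\lesssim\sqrt{\eta(f+\eta)}$ everywhere on $\HH$.
\item $\displaystyle\sup_{u\in\HH}\;r^{k/2}\bigl|\hat f(u)^{1/2}-f(u)^{1/2}\bigr|\lesssim n^{-1/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
The argument is a weighted energy estimate, and it is deterministic once $\cE$ holds. A change of location and scale preserves $\cE$, the property of being a GMLE, and both assertions. It is therefore enough to prove them at $u_0=(0,1)$.

\smallskip\noindent\emph{Step 1: the weight.}
Let $M\ge1$ be a number that will be chosen in Step 2. Until then, no constant depends on it. Put
\[
 \psi(\theta)=\frac{1+x^2}\sigma+M\sigma\ge2,\qquad
 d\mu=\frac{d(\Pi-\hat\Pi)}\psi ,
\]
and
\[
 g=\int p_\theta\,d\mu,\qquad h=\int\sigma p_\theta\,d\mu,\qquad
 G=\int\frac{(x-z)^2}\sigma\,p_\theta\,d\mu .
\]
Let also $v=(1+z^2)^{1/2}$ and $\omega=(1+z^2+r^2)^{1/2}$.

We have $f-\hat f=\int\psi p_\theta\,d\mu$. Expand $x^2$ around $z$, and use \eqref{Ap} together with
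\[
 \partial_zp_\theta=\frac{2(x-z)}{\sigma^2}p_\theta,\qquad
 \partial_z^2p_\theta=\Bigl(\frac{4(x-z)^2}{\sigma^4}-\frac2{\sigma^2}\Bigr)p_\theta,\qquad
 \partial_qp_\theta=-\frac{p_\theta}{\sigma^2}.
\]
We obtain
\begin{gather}
 f-\hat f=\frac vr\,A(vg)+Mh+\frac zr\,D_1h+G,\label{ident}\\
 rg=Ah,\qquad D_2G=\tfrac12D_2h-\tfrac14D_1^2h .\label{ident2}
\end{gather}

We check the hypotheses of Lemma~\ref{lem:norms}. Changing variables to $(\xi_1,\xi_2)$, \eqref{kernel} gives $|(1+t)D^\alpha p_\theta|_*\le C(4j)^j\sigma^{-1/2}$, where $j=|\alpha|$. Moreover,
\begin{equation}\label{omega}
 \omega^2\le2(1+x^2+\sigma^2)(1+t)\le2\sigma\psi(1+t),
\end{equation}
while $\sigma\le\psi$, $(x-z)^2/\sigma\le\sigma t$ and $(r/\omega)^2\le r\le\sigma(1+t)$. By Minkowski's inequality, the first part of the lemma applies to the pairs
\[
 (w,\phi)=(\omega,g),\qquad(1,h),\qquad(r/\omega,\ f-\hat f),
\]
and the second part applies to $vg$, $h$ and $G$.

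Let $N_1=\|vg\|+1/n$, $N_2=\|h\|+1/n$ and $N=N_1+N_2<\infty$. The lemma and \eqref{ident2} give
\begin{equation}\label{aux}
 \|D_1h\|+\|rg\|+\|G\|\lesssim N_2,\qquad
 \|\omega[g]\|\lesssim\|\omega g\|+1/n\lesssim N .
\end{equation}
We now bound from both sides the quantity
\[
 I=\int\frac{g\,(f-\hat f)}{\bar f}\,dm=\langle rg,\,f-\hat f\rangle .
\]

\smallskip\noindent\emph{Step 2: the lower bound.}
By \eqref{ident} and \eqref{ident2},
\[
 I=\langle vg,A(vg)\rangle+M\langle h,Ah\rangle+\langle zg,D_1h\rangle+\langle rg,G\rangle .
\]
Apply \eqref{positive} to the first two terms and \eqref{aux} to the last two. For some $K=C\ell^\kappa\ge1$ that does not depend on $M$,
\[
 I\ge c\,\ell^{-2}(N_1^2+MN_2^2)-K(N_1N_2+N_2^2)-CM/n^2 .
\]
Choose $M$ to be a large constant times $\ell^4K^2$. Then $M\lesssim1$, the middle term is absorbed by the first, and
\begin{equation}\label{lower}
 I\ge c\,\ell^{-2}N^2-CM/n^2 .
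\end{equation}

\smallskip\noindent\emph{Step 3: the upper bound.}
Integrate \eqref{kkt} with respect to $\mu$, using the inequality for $\Pi/\psi$ and the equality for $\hat\Pi/\psi$. Since $\bar f=\hat f$ at the observations, we get $\Pn(g/\bar f)\le\mu(\HH)=\int g\,dm$. Hence
\begin{align}
 I&=P(g/\bar f)-\int g\,dm+\int g\,\frac{\bar f-\hat f}{\bar f}\,dm\notag\\
 &\le(P-\Pn)(g/\bar f)+\int|g|\,\frac{\bar f-\hat f}{\bar f}\,dm .\label{basic}
\end{align}

Let $r_0\in[n^{-2},2n^{-2}]$ be a boundary between two rows of cells. Since $1/\psi\le\sigma$, we have $r^k|g|\le Cr$, and so $|g|/\bar f\le Cnr$. The probability of $\{r<r_0\}$ under $p_\theta$ is at most $Cr_0/\sigma$, and so $\int_{r<r_0}|g|\,dm\le Cr_0$. Thus the set $\{r<r_0\}$ contributes at most $C/n$ to \eqref{basic}.

On the other cells use \eqref{noise}, the bound $[g/\bar f]\lesssim[g]/\bar f$, and $(\bar f-\hat f)/\bar f\le(\eta/\bar f)^{1/2}$. Their contribution is
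\[
 \lesssim\int_{r\ge r_0}[g]\,(\eta/\bar f)^{1/2}\,dm
 \le\|\omega[g]\|\,\Bigl(\int_{r\ge r_0}\frac{r\eta}{\omega^2}\,dm\Bigr)^{1/2}.
\]
The weight decays just fast enough for the last integral:
\begin{equation}\label{volume}
 \int_{r\ge r_0}\frac{r\eta}{\omega^2}\,dm
 =\frac Cn\int_{r_0}^\infty\frac{dr}{r\sqrt{1+r^2}}\le\frac{C\ell}n .
\end{equation}
Together with \eqref{aux} and \eqref{lower}, this gives $N^2\lesssim Nn^{-1/2}+n^{-1}$. That is,
\begin{equation}\label{N}
 N\lesssim n^{-1/2}.
\end{equation}

\smallskip\noindent\emph{Step 4: the pointwise bound.}
By \eqref{ident}, \eqref{Abound}, \eqref{aux} and \eqref{N},
\[
 \|(r/\omega)(f-\hat f)\|\le\|A(vg)\|+M\|h\|+\|D_1h\|+\|G\|\lesssim n^{-1/2}.
\]
By Lemma~\ref{lem:norms} the same holds with $D^\alpha(f-\hat f)$ in place of $f-\hat f$, for $|\alpha|\le4$. If $B$ is the cell that contains $u_0$, it follows that
\[
 \int_B\bigl(D^\alpha(f-\hat f)\bigr)^2dm\lesssim\bar f(u_0)/n,\qquad|\alpha|\le4 .
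\]
Apply \eqref{koksma} to $\phi=D^\alpha(f-\hat f)$, $|\alpha|\le2$, with $\rho$ the point mass at $u_0$. We get $[\hat f-f]\lesssim(\eta\bar f)^{1/2}$ at $u_0$. Then $\bar f\le f+\eta+C\ell^\kappa(\eta\bar f)^{1/2}$, so $\bar f\lesssim f+\eta$. This proves the first part.

For the second part, $(\hat f^{1/2}-f^{1/2})^2$ is at most $|\hat f-f|$ and at most $(\hat f-f)^2/f$. The first bound is $\lesssim\eta$ if $f\le\eta$, and the second is $\lesssim\eta$ if $f>\eta$.
\end{proof}

We come to the three tasks. For the first, let
\[
 H^2=\int(\hat f^{1/2}-f^{1/2})^2\,dm,\qquad \tau_n(\Pi)=\int\min(f,\eta)\,dm ,
\]
and let $\#\hat\Pi$ be the number of support points of $\hat\Pi$. For the third, let
\[
 \delta(u)=\frac1{f(u)}\int x\,p_\theta(u)\,d\Pi
\]
be the Bayes rule, and let $\hat\delta$ be the same rule with $\hat\Pi$ in place of $\Pi$. Both are always defined, because $|x-z|p_\theta\le Cr^{1-k}$. The \emph{regret} is $\E\,\Pn(\hat\delta-\delta)^2$. For i.i.d.\ units it is the excess of the mean squared error of $\hat\delta(U_i)$ over the Bayes risk.

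\begin{thm}\label{th:three}
Let $k\ge2$ and let $\Pi$ be arbitrary. Then:
\begin{enumerate}
\item The Hellinger risk and the size of the support satisfy
\[
 \tau_n(\Pi)\lesssim\E H^2\lesssim\tau_n(\Pi),\qquad
 \E\,\#\hat\Pi\gtrsim n\tau_n(\Pi).
\]
Moreover, $\tau_n(\Pi)\ge c\,n^{-1+1/k}$.
\item On $\cE$, for all $(x_0,\sigma_0)\in\HH$ and all $1$-Lipschitz functions $\phi$ supported in $[-1,1]\times[1,2]$,
\[
 \Bigl|\int\phi\Bigl(\frac{x-x_0}{\sigma_0},\frac\sigma{\sigma_0}\Bigr)\,d(\hat\Pi-\Pi)\Bigr|
 \le C\sqrt{\frac{\log\log n}{\log n}} .
\]
\item On $\cE$, for every unit $i$,
\begin{equation}\label{unit}
 |\hat\delta(U_i)-\delta(U_i)|\lesssim
 \frac{R_i+|\delta(U_i)-Z_i|}{\sqrt{1+nR_i^k\,f(U_i)}} .
\end{equation}
If $\int(x^2+\sigma^2)^k\,d\Pi\le1$, the regret is $\lesssim n^{-1+1/k}$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part 1.} We begin with two properties of $\tau_n=\tau_n(\Pi)$. By concavity, $\min(f,\eta)\ge\int\min(p_\theta,\eta)\,d\Pi$. By invariance, $\int\min(p_\theta,\eta)\,dm$ does not depend on $\theta$. Take $\theta=(0,1)$ and integrate over $|z|\le1$, $r\le n^{-1/k}$. This gives $\tau_n\ge cn^{-1+1/k}$.

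Next, let $\cL=\{f\le\eta/2\}$. We claim that
\begin{equation}\label{light}
 \tau_n\le(2k-1)P(\cL).
\end{equation}
Fix $z$, and let $r_*=\inf\{r:(z,r^2)\notin\cL\}$. It is positive, because $r^kf\to0$ as $r\to0$, by dominated convergence. The set $\{r<r_*\}$ lies in $\cL$. If $r_*<\infty$, then $f=\eta/2$ at $r_*$, and since $f$ decreases in $r$,
\[
 \int_{r_*}^\infty\eta\,r^{k-2}dr=\frac1{enr_*}\le2(k-1)\int_0^{r_*}f\,r^{k-2}dr .
\]
Integration over $z$ proves \eqref{light}.

For the upper bound we use the basic inequality for convex models \citep[cf.][]{vdG}. Let $\beta=(\hat f-f)/(\hat f+f)$. The likelihood of $\hat f$ is at least that of $(\hat f+f)/2$, so $\Pn\beta\ge\Pn\log(1+\beta)\ge0$. Hence
\[
 H^2\le\int\frac{(\hat f-f)^2}{\hat f+f}\,dm=-2P\beta\le2(\Pn-P)\beta .
\]
Suppose $\cE$ holds. On a cell $B$ where $f\ge\eta$ throughout, we have $\bar f\le\hat f+f$. There Lemma~\ref{lem:cells} and Theorem~\ref{th:local} give $[\beta]\lesssim(\eta/(\hat f+f))^{1/2}$. By \eqref{noise}, the cell contributes $\lesssim\int_B\eta\,dm=\int_B\min(f,\eta)\,dm$. On the union $\mathcal O$ of the remaining cells, $f\le C\eta$. Their contribution is at most $2(\Pn+P)(\mathcal O)$, whose expectation is at most $C\tau_n$. Since always $H^2\le2$, we get $\E H^2\lesssim\tau_n+n^{-4}\lesssim\tau_n$.

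For the lower bounds, suppose $\cE$ holds and $U_i\in\cL$. On the cell $B$ of $U_i$ we have $f\le C\eta$, so by \eqref{event} the cell contains at most $C\ell$ observations. By \eqref{floor}, $\hat f-f\ge\eta/2$ at $U_i$. By Theorem~\ref{th:local}, $[\hat f-f]\lesssim\eta$ on $B$. Therefore $c\eta\le\hat f-f\le\hat f+f\lesssim\eta$ on a rectangle in $B$ of $m$-measure $\gtrsim R_i^k$. The cell thus contributes $\gtrsim1/n$ to $H^2$, and so $H^2\gtrsim\Pn(\cL)$.

Write $U_i=(z,q)$ for the same observation. By Theorem~\ref{th:local} and the monotonicity of $f$, for some $K=C\ell^\kappa\ge1$ and all $a\ge1$,
\[
 \hat f(z,aq)\le\bigl(\tfrac12+Ka^{-1/2}\bigr)\eta(z,q).
\]
Take $a=100K^2$. Then $\hat f(z,aq)/\hat f(z,q)\le0.6$. This ratio is the posterior mean of $e^{-(a-1)q/\sigma^2}$ under $\hat\Pi$. Hence the posterior probability of $\sigma^2>10aq$ is at most $0.6e^{0.1}<0.7$. By \eqref{floor} and \eqref{tail}, the posterior probability of $t>3\ell$ is at most $C/n$. So $\hat\Pi$ has a support point $(x,\sigma)$ with
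\[
 \sigma/\sqrt{10a}\le R_i\le\sigma\sqrt{3\ell},\qquad|Z_i-x|\le\sigma\sqrt{3\ell}.
\]
For a given $(x,\sigma)$, these inequalities confine $U_i$ to $\lesssim1$ cells. Hence $\#\hat\Pi\gtrsim n\Pn(\cL)$. Both lower bounds now follow from \eqref{light}, since $\E[\Pn(\cL);\cE]\ge P(\cL)-n^{-4}\ge c\tau_n$.

\smallskip\noindent\emph{Part 2.} By invariance we may take $(x_0,\sigma_0)=(0,1)$. We use the notation of the proof of Theorem~\ref{th:local}. By \eqref{barf}, \eqref{aux}, \eqref{volume} and \eqref{N},
\[
 \int|g|\,dm\le Cr_0+\|\omega g\|\Bigl(\int_{r\ge r_0}\frac{r\bar f}{\omega^2}\,dm\Bigr)^{1/2}\le n^{-1/3}.
\]
For real $y$, let $L(y,w)=\int e^{\ii yx-w\sigma^2}d\mu$. It is analytic in $\operatorname{Re}w>0$, continuous up to the boundary, and bounded by $1$.

If $w\ge y^2/4$ is real, there is a vector in $\R^k$ with sum $y$ and squared length $4w/k$. The integrand of $L$ is the characteristic function of the $k$ measurements at that vector. By sufficiency, it is the expectation under $p_\theta$ of a function of $u$ bounded by $1$. Thus $|L(y,w)|\le n^{-1/3}$ for such $w$.

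Let $\lambda\ge2$ and $|y|\le\lambda$. Apply the three lines theorem to $L(y,\lambda^2\sin\zeta)$ on $0\le\operatorname{Re}\zeta\le\pi/2$. For $|y'|\le\lambda$, the point $w=1+\ii y'$ corresponds to $\operatorname{Re}\zeta\ge c/\lambda^2$. Hence
\[
 |L(y,1+\ii y')|\le n^{-c/\lambda^2},\qquad|y|,|y'|\le\lambda .
\]

Now use the coordinates $(x,\sigma^2)$. Write $\int\phi\,d(\Pi-\hat\Pi)=\int\Phi\,d\nu$, where $\Phi=\phi\,\psi e^{\sigma^2}/M$ and $d\nu=Me^{-\sigma^2}d\mu$. The function $\Phi$ is $C$-Lipschitz. The measure $|\nu|$ has total mass at most $M$, and mass at most $C$ on $\{\sigma\ge1/2\}$.

Fix a Schwartz function of integral $1$ whose Fourier transform is supported in $[-1,1]^2$. Let $\Phi_\lambda$ be the convolution of $\Phi$ with this function at scale $1/\lambda$. Then $|\Phi-\Phi_\lambda|\le C/\lambda$ everywhere, and $|\Phi-\Phi_\lambda|\le C_j\lambda^{-j}$ on $\{\sigma<1/2\}$, for every $j$. By Fourier inversion for $\Phi_\lambda$,
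\[
 \Bigl|\int\Phi\,d\nu\Bigr|\le C/\lambda+C_jM\lambda^{-j}+CM\lambda^2n^{-c/\lambda^2}.
\]
Take $\lambda^2$ to be a small constant times $\ell/\log\ell$, and take $j$ large. Since $M\le C\ell^\kappa$, the right hand side is at most $C/\lambda$.

\smallskip\noindent\emph{Part 3.} Let $\Gamma=(\delta-z)f$ and $\hat\Gamma=(\hat\delta-z)\hat f$. From $\int_q^\infty\partial_zp_\theta(z,q')\,dq'=2(x-z)p_\theta(z,q)$ we get
\[
 (\hat\Gamma-\Gamma)(z,q)=r\int_1^\infty\bigl(D_1(\hat f-f)\bigr)(z,a^2q)\,da .
\]
When $q$ is replaced by $a^2q$, the function $\eta$ is multiplied by $a^{-k}\le a^{-2}$. Since $f\le Cn\eta$ by \eqref{tail}, the function $f+\eta$ is multiplied by at most $\min(1,Cna^{-2})$. Also $\int_1^\infty a^{-1}\min(1,C\sqrt n/a)\,da\le C\ell$. Theorem~\ref{th:local} therefore gives
\begin{equation}\label{numer}
 |\hat\Gamma-\Gamma|\lesssim r\sqrt{\eta(f+\eta)} .
\end{equation}
Now
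\[
 \hat\delta-\delta=\frac{\hat\Gamma-\Gamma-(\delta-z)(\hat f-f)}{\hat f},
\]
and at the observations $\hat f=\bar f\gtrsim f+\eta$, by Lemma~\ref{lem:cells}. This proves \eqref{unit}.

Assume the moment condition. By \eqref{kkt}, the locations in the support of $\hat\Pi$ lie between the smallest and the largest $Z_i$. Indeed, moving $x$ towards this range strictly increases every $p_\theta(U_i)$. Hence $\E\,\Pn(\hat\delta-\delta)^4\le Cn$, and the complement of $\cE$ contributes at most $Cn^{-3/2}$ to the regret.

Let $\theta\sim\Pi$ and, given $\theta$, let $u$ have density $p_\theta$. Then $(\xi_1,\xi_2)$ is independent of $\theta$, with density proportional to $\xi_2^{k-2}e^{-t}$. By \eqref{unit} and Jensen's inequality, the contribution of $\cE$ is $\lesssim\E[\sigma^2t\min(1,\eta/f)]$. Let $\cD=\{r\ge n^{-2}(1+\sigma),\ \omega\le n^2\}$. Then
\[
 \E[\sigma^2t;\,\cD^c]\le Cn^{-2}\E[\sigma(1+\sigma)]+n^{-2}\E[\sigma^2t\,\omega]\le Cn^{-2}.
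\]
On $\cD$ use $\min(1,\eta/f)\le(\eta/f)^{1-1/k}$. By H\"older's inequality, the remaining expectation is at most
\[
 \Bigl(\E\bigl[(\sigma^2t)^k(\omega/r)^{k-1};\,\cD\bigr]\Bigr)^{1/k}
 \Bigl(\int_{r\ge n^{-2},\ \omega\le n^2}\frac{r\eta}\omega\,dm\Bigr)^{1-1/k}.
\]
By \eqref{omega}, the first integrand is at most $C(1+x^2+\sigma^2)^k(1+t)^{2k}\xi_2^{1-k}$. Since $\xi_2\ge n^{-2}$ on $\cD$, its expectation is at most $C\ell$. The second integral is $Cn^{-1}\iint(r\omega)^{-1}dr\,dz\le C\ell^2/n$. This completes the proof.
\end{proof}

\section{Examples and remarks}

\begin{example}
Let the units be i.i.d.\ from a fixed $\Pi$ whose support is a compact subset of $\HH$. In this example constants may depend on $\Pi$. For each $z$,
\[
 \int_0^\infty\min(f,\eta)\,r^{k-2}dr\le Cn^{-1+1/k}\sup_qf(z,q)^{1/k},
\]
and the supremum has Gaussian decay in $z$. Hence $\tau_n$ has exact order $n^{-1+1/k}$, and so does $\E H^2$, up to logarithms.

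The regret has this order as well. Let $x_+$ be the largest location in the support. Consider the units with $x_++1\le Z_i\le x_++2$ and $R_i\le cn^{-1/k}$. For small $c$ they satisfy $f\le\eta/2$, and they have $|\delta-Z_i|\ge1$. By \eqref{floor} and \eqref{numer}, on $\cE$,
\[
 |\hat\delta(U_i)-Z_i|\le\tfrac12|\delta(U_i)-Z_i|+C\ell^\kappa R_i .
\]
So $|\hat\delta-\delta|\ge1/4$ for these units, whose expected proportion is of order $n^{-1+1/k}$. The exponent in the third part of Theorem~\ref{th:three} therefore cannot be improved.

For $k>5$, the estimator that is given a valid lower bound on the scale has regret $1/n$ up to logarithms \citep{Ho}. With one measurement per unit, \citet{Ritov} found that using a valid restriction can destroy consistency. Here it is ignoring a valid restriction that is costly, and the cost is a factor $n^{1/k}$.
\end{example}

\begin{example}
Let $\Pi=\frac12\Pi_0+\frac12\Pi_1$. Here $\Pi_0$ is any distribution on $[0,\frac12]\times(0,\frac12]$. Under $\Pi_1$ the location is uniform on $[0,\frac12]$ and $\sigma=1/n$. Both $f$ and $\eta$ are at least $cn^{k-1}$ on $\{0\le z\le\frac12,\ r\le1/n\}$, so $\tau_n\ge c$. Up to logarithms, the Hellinger risk is bounded away from zero, and the expected number of support points is at least of order $n$. Yet the density at any fixed point is estimated with error $\lesssim n^{-1/2}$, and the regret is $\lesssim n^{-1+1/k}$. The same fit is poor in the first task and good in the third.
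\end{example}

\begin{remark}\label{rem:zero}
A scale equal to zero can be allowed. Almost surely, the units with $S_i=0$ are exactly those whose $k$ measurements coincide, and the likelihood factorizes accordingly. The GMLE of \citet{KW56} puts mass $1/n$ at $(Z_i,0)$ for each such unit. It distributes the remaining mass as the GMLE computed from the other units. Given the set of tied units, the other units are independent with positive scales, and both theorems apply to them.
\end{remark}

\begin{remark}
The measure $\eta\,dm$ is a constant times $1/n$ times hyperbolic area. For $M=1$, the function $\psi$ is twice the hyperbolic cosine of the distance from $(0,1)$. The proof has to meet two opposite requirements. The weight $1/\psi$ must decay fast enough to sum the noise over all cells, which is \eqref{volume}. It must also decay slowly enough to keep the quadratic form positive, which rests on \eqref{contr}. The first requirement is met with the loss of a logarithm. The second is met with no margin when $k=2$, and \eqref{contr} can fail when $k=1$.
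\end{remark}

\begin{remark}
We have not tried to find the best powers of $\log n$. The proofs use \eqref{kkt} for all $\theta\in\HH$, through \eqref{floor} and the third part of Lemma~\ref{lem:cells}. They do not cover the GMLE under a restriction on the support, or under the assumption that location and scale are independent.
\end{remark}

\end{document}
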